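\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\HP}{\mathcal{H}_\Phi}
\newcommand{\cl}{\operatorname{cl}}

\title{Derivation Length for the Minimal Shannon-type Inequalities under Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under functional dependence constraints, the basic Shannon inequalities on $n$ random variables have a minimal generating set, found by Thakor, Chan and Grant. Every discarded basic inequality is a non-negative combination of members of this set. We ask how many members the combination needs. Without dependencies, $O(n^2)$ are enough. We prove that the worst case over all sets of dependencies, of any size, has intermediate growth: it lies between $2^{n^{1/7-o(1)}}$ and $2^{O(\sqrt n\log n)}$. An explicit family with at most $2n$ dependencies already needs $n^{\Omega(\log n/\log\log n)}$ members. In contrast, a redundant set at most three times as large as the minimal one yields every basic inequality with at most $n^3$ summands.
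\end{abstract}

\section{Introduction}

A linear programming proof of an information inequality expresses it as a non-negative combination of inequalities from a fixed list. For $n$ unconstrained random variables, the standard list consists of Yeung's elemental inequalities \cite{Yeu97}. This list has no redundant member, and it also gives short proofs of the inequalities it replaces: the chain rule writes any conditional mutual information as a sum of $O(n^2)$ elemental ones.

Functional dependencies, such as the encoding and decoding constraints of a network, make many elemental inequalities redundant. Thakor, Chan and Grant \cite{TCG17} determined the minimal set that remains. Each of their reductions discards an inequality because it is the sum of two others. Those two may be discarded in turn, so recovering the first one from the minimal set is a branching process. This raises the question studied here: \emph{how many members of the minimal set are needed to derive a single basic inequality?}

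Counting atoms gives the upper bound $2^n$, and one might expect a careful order of reductions to give a polynomial. We show that the worst case is neither polynomial nor exponential. Some dependence structures force $2^{n^{1/7-o(1)}}$ summands, even for an elemental inequality and with arbitrary non-negative real coefficients. For every structure, $2^{O(\sqrt n\log n)}$ summands are enough. The growth comes entirely from discarding one class of conditional entropies. Keeping that class at most triples the list and lowers the bound to $n^3$.

The closest earlier work is \cite{TCG17}, which concerns the list itself and does not estimate the length of derivations. Guo, Yeung and Gao \cite{GYG23} compute minimal lists under general linear constraints as part of a symbolic prover. Ho, Ling, Tan and Yeung \cite{HLTY20} use linear programming to look for short proofs of a given inequality. The description of dependencies by a lattice of closed sets is used by Harremo\"es \cite{Har15} and by Abo Khamis, Ngo and Suciu \cite{ANS16}. The latter also show that a restricted format of submodularity proofs is incomplete on some lattices. We know of no earlier superpolynomial lower bound or subexponential upper bound for the question above.

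Section~\ref{sec:background} recalls the minimal set in terms of closed sets. Section~\ref{sec:main} treats the enlarged list and the explicit family, and then states Theorem~\ref{thm}. The two bounds of the theorem are proved in Section~\ref{sec:proof}. Section~\ref{sec:app} gives a consequence for numerical tolerances and lists open problems.

\section{Background}\label{sec:background}

\subsection{Closed sets and terms}

Let $\V$ be a set of $n$ variables and $\Phi$ a set of functional dependencies $X\to Y$, meaning $H(Y|X)=0$. A set $c\subseteq\V$ is \emph{closed} if $X\subseteq c$ implies $Y\subseteq c$ for each dependency. The closed sets include $\V$ and are stable under intersection. Write $\cl(X)$ for the least closed set containing $X$, and $c\vee X=\cl(c\cup X)$. Conversely, every intersection-stable family containing $\V$ is the family of closed sets of some $\Phi$: take all dependencies $X\to\cl(X)\setminus X$. A closed set $a$ \emph{covers} a closed set $c$ if $c\subsetneq a$ and no closed set lies strictly between them. We often omit the braces of singletons.

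Every polymatroid satisfying $\Phi$ belongs to the linear space
\[
\HP=\{h: h(\emptyset)=0,\ h(X)=h(\cl(X))\text{ for all }X\}.
\]
All identities below are between linear forms on $\HP$, so using a dependency costs nothing. A \emph{term} is a form
\[
I(a;b|c)=h(a)+h(b)-h(a\vee b)-h(c),
\]
where $a,b,c$ are closed and $c\subseteq a\cap b$. We write $H(a|c)$ for $I(a;a|c)$. The basic inequalities are exactly the statements that a term is non-negative. For every $X\subseteq\V$,
\begin{equation}\label{eq:chain}
H(a|c)=I(a;c\vee X\,|\,c)+H(a\vee X\,|\,c\vee X).
\end{equation}

\subsection{The minimal set}

If $a$ covers $c$, we call $H(a|c)$ an \emph{edge} with \emph{base} $c$. Any term $H(a|c)$ is the sum of the edges along a maximal chain of closed sets from $c$ to $a$. The \emph{minimal set} consists of the following terms.

\emph{Type 1:} $I(a;b|c)$, where $a$ and $b$ are distinct covers of $c$.

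\emph{Type 2:} $H(a|c)$, where $a$ is the only cover of $c$.

By \cite[Theorem 1]{TCG17}, a function in $\HP$ is a polymatroid exactly when all these terms are non-negative, and none of them can be omitted. In the language of \cite{TCG17}, a variable $A$ is $c$-minimal when $c\vee A$ covers $c$, and $A\sim_c B$ means $c\vee A=c\vee B$. The edges that are not of Type 2 are the inequalities removed by Reductions 2 and 3 of that paper.

\subsection{Supports}

The \emph{support} of a term $\tau=I(a;b|c)$ is
\[
Z(\tau)=\{z\text{ closed}: c\subseteq z,\ a\not\subseteq z,\ b\not\subseteq z\}.
\]
It indexes the non-vanishing atoms that make up $\tau$. The support of an edge or a Type 1 term contains $c$. If $z\in Z(\tau)$, then every closed set between $c$ and $z$ is also in $Z(\tau)$.

For closed $z$, define $h_z\in\HP$ by $h_z(X)=0$ if $X\subseteq z$ and $h_z(X)=1$ otherwise. Direct substitution shows that
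\begin{equation}\label{eq:indicator}
\tau(h_z)=\begin{cases}1&\text{if }z\in Z(\tau),\\0&\text{otherwise.}\end{cases}
\end{equation}
Consequently, whenever a term is a sum of terms, its support is the disjoint union of theirs. We use this fact throughout.

\section{Main results}\label{sec:main}

\begin{definition}[Derivation]
A \emph{derivation} of a term $\tau$ is an identity $\tau=\sum_{i=1}^{L}\lambda_i\tau_i$ with real $\lambda_i>0$ and every $\tau_i$ in the minimal set. Its \emph{length} is $L$. Let $F(n)$ be the least number such that, for every $\Phi$ on $n$ variables, every term has a derivation of length at most $F(n)$.
\end{definition}

We first show that long derivations can only be caused by the discarded edges. The expansion follows the pattern of Newman's passage from local to global confluence \cite{New42}. A counting argument keeps it polynomial.

\begin{proposition}[Keeping all edges]\label{prop:edges}
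For every $\Phi$, every term is a sum of at most $n^3$ terms, each an edge or of Type 1. The number of edges and Type 1 terms is at most three times the size of the minimal set.
\end{proposition}

\begin{IEEEproof}
Fix $I(a;b|c)$. For closed $y\subseteq y'$ put
\begin{align*}
Q(y,y')&=H(y'|y)-H(y'\vee b\,|\,y\vee b),\\
\sigma(y,y')&=|y'\vee b|-|y\vee b|.
\end{align*}
Both are additive along chains, and $I(a;b|c)=Q(c,a)$. Split $Q(c,a)$ along a maximal chain. This gives at most $n$ summands, which form generation $0$.

Consider a summand $Q(y,y')$, where $y'$ covers $y$. It is zero if $b\subseteq y$, and it is an edge if $\sigma(y,y')=0$. Otherwise choose a cover $z\subseteq y\vee b$ of $y$. Then $z\ne y'$, and
\[
Q(y,y')=I(y';z|y)+Q(z,y'\vee z).
\]
The first summand is of Type 1. Split the second along a maximal chain and put the pieces in the next generation.

Since $\sigma(z,y'\vee z)=\sigma(y,y')$, the values of $\sigma$ in one generation add up to at most $n$. Hence at most $n$ of its members are expanded. In generation $g$ we have $|y|\ge g$, and an expansion requires $|y|\le n-2$. So there are at most $n(n-1)$ expansions, each replacing one summand by at most $n$. At most $n+n(n-1)^2\le n^3$ summands result.

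A closed set with $d\ge2$ covers contributes $\binom d2$ Type 1 terms and $d\le2\binom d2$ edges. For $d=1$ its edge is of Type 2. This gives the second statement.
\end{IEEEproof}

\begin{definition}[Certificate]
A function $h\in\HP$ is a \emph{certificate} if every Type 1 term is at most $0$ at $h$, and every Type 2 term is at most $1$ at $h$.
\end{definition}

A certificate need not be a polymatroid.

\begin{lemma}\label{lem:cert}
If $h$ is a certificate, every derivation of a term $\tau$ has length at least $\tau(h)$.
\end{lemma}

\begin{IEEEproof}
Evaluating the derivation at $h_z$ with $z\in Z(\tau_i)$ gives $\lambda_i\le1$, by \eqref{eq:indicator}. Evaluating it at $h$ gives $\tau(h)\le\sum_i\lambda_i\le L$.
\end{IEEEproof}

\begin{proposition}[Few dependencies]\label{prop:few}
For infinitely many $n$, there is an explicit set of at most $2n$ dependencies on $n$ variables for which every derivation of $H(\V)$ has length $n^{\Omega(\log n/\log\log n)}$.
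\end{proposition}

\begin{IEEEproof}
Fix $q\ge2$. Suppose we have a structure on a set $W$ in which $\emptyset$ is closed, and a certificate $h$ with $0\le h\le h(W)=K$. Take disjoint copies $W_1,\dots,W_{2q}$ of this structure. Add a set $P$ of $r=\binom{2q}{q}$ variables, called keys, identified with the $q$-subsets of $\{1,\dots,2q\}$. Let $W'$ be the union. Add the dependencies $P\to W'\setminus P$ and
\[
w\to\{p\in P: k\notin p\}\qquad(w\in W_k).
\]

Call copy $k$ \emph{open} in $z$ if $k$ belongs to every key missing from $z$. If one key is missing, exactly $q$ copies are open. If several are missing, at most $q-1$ are. A set $z\ne W'$ is closed exactly when it misses a key, meets each open copy in a closed set, and avoids the other copies. For such $z$ put
\[
h'(z)=K|z\cap P|+\sum_k h(z\cap W_k),
\]
and put $h'(W')=(r+q-1)K$. Then $0\le h'\le h'(W')$.

The covers of a closed set $c\ne W'$ are obtained by adding one key, if at least two are missing, or by passing to a cover within one open copy. If neither is possible, the only cover is $W'$.

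Consider a Type 1 term $I(a;b|c)$ at $h'$. If $a$ and $b$ change the same copy, it is a Type 1 term at $h$. If they add the only two missing keys, then $a\vee b=W'$ and
\[
h'(a)+h'(b)-h'(c)\le rK+(q-1)K=h'(W').
\]
In all other cases $a\cup b$ is closed and differs from $W'$, and the term is zero.

If $c$ has a single cover, it misses exactly one key. The Type 2 term is then either a Type 2 term of one copy, or all $q$ open copies are full and it equals $h'(W')-(r-1)K-qK=0$. Thus $h'$ is a certificate, and $h'(W')\ge2^qK$.

Start from one variable with $K=1$ and repeat the construction $t=\lfloor q/\log_2(2q)\rfloor$ times. The result has
\[
2^q\le n\le(2q)^t(r+1)\le8^q
\]
variables and a certificate with $h(\V)\ge2^{qt}$. Lemma~\ref{lem:cert} gives the length bound. The left side of each dependency is a single variable or one of the disjoint key sets. Merging dependencies with equal left sides leaves at most $2n$.
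\end{IEEEproof}

When the number of dependencies is unrestricted, we obtain a much larger lower bound. Exponential growth is nevertheless impossible.

\begin{theorem}[Intermediate growth]\label{thm}
There is a constant $\gamma>0$ such that, for all sufficiently large $n$,
\[
2^{\gamma(n/\log^3n)^{1/7}}\le F(n)\le 2n^3(3n^6)^{46\sqrt n}.
\]
The upper bound is achieved by derivations whose coefficients all equal $1$. The lower bound holds for an elemental inequality $I(A;B)\ge0$ under a suitable $\Phi$.
\end{theorem}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{The upper bound}

By Proposition~\ref{prop:edges} it is enough to treat edges. Applying \eqref{eq:chain} to one edge at a time may branch at every step. We avoid this by moving many edges together while they remain on one chain, where there is room for only $n$ of them. Progress is measured by a potential.

Fix an order on $\V$ and an integer $k\ge1$. On the support of a term $\tau$, a variable $w$ defines the indicator function of the condition $w\in z$. Call $w$ \emph{active} for $\tau$ if this function is non-constant and differs from those of all earlier variables. Distinct members of $Z(\tau)$ differ in some active variable.

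An \emph{arc} of $\tau$ is a pair $(w,v)$ of distinct active variables such that every member of $Z(\tau)$ containing $w$ contains $v$. Its tail is $w$ and its head is $v$. A set of arcs is \emph{admissible} if each variable is the head of at most $k$ of them and the tail of at most $2k$. Let $m(\tau)$ be the number of active variables and $\alpha(\tau)$ the largest size of an admissible set. Define
\[
\Psi(\tau)=4k\,m(\tau)-\alpha(\tau).
\]
As $\alpha\le km$, we have $0\le\Psi\le4km$.

Suppose $Z(\tau')\subseteq Z(\tau)$. Every variable active for $\tau'$ is active for $\tau$. Let $j=m(\tau)-m(\tau')$. Deleting the at most $3kj$ arcs that meet the lost variables turns an admissible set for $\tau$ into one for $\tau'$. Hence
\begin{equation}\label{eq:drop}
\Psi(\tau')\le\Psi(\tau)-kj.
\end{equation}

\begin{lemma}\label{lem:round}
An edge $\tau_0$ with $m(\tau_0)\ge2k^2$ is a sum of at most $3n^6$ terms, each of which is of Type 1 or is an edge $\tau$ with $\Psi(\tau)\le\Psi(\tau_0)-k^2$.
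\end{lemma}

\begin{IEEEproof}
Let $c_0$ be the base of $\tau_0$, let $V_0$ be its set of active variables, and put $m=|V_0|$. Call a term \emph{finished} if its potential is at most $\Psi(\tau_0)-k^2$. Call a variable $v\notin c$ \emph{heavy at} a closed set $c$ if $v\in c\vee w$ for at least $k$ variables $w\in V_0$. (Branching on a variable that affects many objects is a familiar device in proof complexity \cite{CEI96}.)

A \emph{ladder} is a sequence of edges $H(a_i|c_i)$, $1\le i\le\ell$, with $a_i\subseteq c_{i+1}$ for $i<\ell$. It has at most $n$ edges. We maintain an expression of $\tau_0$ as the sum of a ladder and some terms set aside. Initially the ladder is $\tau_0$ alone. All supports stay inside $Z(\tau_0)$, and in particular $c_0\subseteq c_i$.

To \emph{shift} an edge $H(a|c)$ by $v$, apply \eqref{eq:chain}, set aside $I(a;c\vee v|c)$, and split $H(a\vee v|c\vee v)$ into edges along a maximal chain. Shifting all edges in a final segment of a ladder by the same variable produces a ladder. We repeat the following pass until the ladder is empty.

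\emph{Step 1.} While some base has a heavy variable, take the first such base $c_i$ and a variable $v$ heavy at it, and shift edges $i,\dots,\ell$ by $v$. Members of the supports of the terms set aside contain $c_i$ and omit $v$. So at least $k$ variables of $V_0$ are absent from all of them, and these terms are finished by \eqref{eq:drop}. The first base having a heavy variable grows strictly each time. The step therefore ends after at most $n$ iterations.

\emph{Step 2.} Set aside all finished edges of the ladder.

\emph{Step 3.} If the ladder is not empty, shift all of it by a variable $x$ such that
\begin{equation}\label{eq:common}
c_i\vee x\text{ covers }c_i\text{ and }c_i\vee x\ne a_i\quad(1\le i\le\ell).
\end{equation}
The terms set aside are of Type 1.

We must show that $x$ exists. Write $y=c_\ell$ and $\tau_1=H(a_\ell|y)$. Let $V_1\subseteq V_0$ be the set of active variables of $\tau_1$, and put $j=|V_0\setminus V_1|$. Note that $V_1\cap y=\emptyset$, and that $y\vee w\in Z(\tau_1)$ for $w\in V_1$. Let $R$ be a largest admissible set for $\tau_0$. Exclude a variable $w\in V_0$ in any of these cases:
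\begin{enumerate}
\item[(a)] $w\notin V_1$;
\item[(b)] $(c_i\vee w)\setminus c_i$ meets $V_0\setminus V_1$ for some $i\ge1$;
\item[(c)] $w$ is the tail of $2k$ arcs of $R$;
\item[(d)] neither (a) nor (c) holds, and some $v\in V_1$ lies in $y\vee w$ but not in $c_0\vee w$.
\end{enumerate}

Case (a) excludes $j$ variables. For (b), fix $v\in V_0\setminus V_1$ and take the last base $c_i$ omitting $v$, if there is one. Every $w$ excluded on account of $v$ satisfies $v\in c_i\vee w$, and $v$ is not heavy at $c_i$. So (b) excludes at most $j(k-1)$ variables. Case (c) excludes at most $|R|/(2k)\le m/2$.

Let $g$ be the number excluded by (d), and choose one pair $(w,v)$ for each. This pair is an arc of $\tau_1$. It is not in $R$, because $c_0\vee w\in Z(\tau_0)$ omits $v$. Add these $g$ pairs to the arcs of $R$ with both ends in $V_1$. The resulting set is admissible for $\tau_1$. The tail bound holds because (c) fails for the new tails. The head bound holds because every arc $(w',v)$ of $\tau_1$ has $v\in y\vee w'$, and $v$ is not heavy at $y$. Therefore
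\[
\Psi(\tau_1)\le\Psi(\tau_0)-kj-g.
\]
Since $\tau_1$ is not finished, $kj+g<k^2$. In all, fewer than $k^2+m/2\le m$ variables are excluded.

Take $w\in V_0$ that is not excluded, and a cover $b\subseteq y\vee w$ of $y$. Both $b$ and $y$ lie in $Z(\tau_1)\subseteq Z(\tau_0)$, so $b\setminus y$ meets $V_0$. Since (b) fails, $(b\setminus y)\cap V_0\subseteq V_1$. Every variable of $b\setminus y$ generates $b$ over $y$, so all these variables have the same indicator on $Z(\tau_1)$. Hence $(b\setminus y)\cap V_0$ is a single variable $x\in V_1$.

Since (d) fails, $x\in c_0\vee w$, and so
\[
c_i\vee x\subseteq b\cap(c_i\vee w)\qquad(1\le i\le\ell).
\]
A variable of $V_0$ in $(c_i\vee x)\setminus c_i$ belongs to $V_1$, because (b) fails. It thus lies in $b\setminus y$ and equals $x$. All closed sets between $c_i$ and $c_i\vee x$ lie in $Z(\tau_0)$, where they are distinguished by $V_0$. Hence $c_i\vee x$ covers $c_i$. For $i<\ell$ it differs from $a_i$, as $x\notin y\supseteq a_i$. For $i=\ell$ it equals $b\in Z(\tau_1)$ and so differs from $a_\ell$. This proves \eqref{eq:common}.

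Each pass empties the ladder or strictly enlarges its first base, so there are at most $n$ passes. Each sets aside at most $n^2+2n\le3n^2$ terms. Finally, apply Proposition~\ref{prop:edges} to every finished term. The resulting edges are finished by \eqref{eq:drop}, and there are at most $3n^6$ terms in total.
\end{IEEEproof}

Now expand a given term by Proposition~\ref{prop:edges}. Let $k$ run downwards through the powers of two with $2k^2\le n$. When $k$ is reached, every edge has fewer than $8k^2$ active variables and hence has $\Psi<32k^3$. In one round, apply Lemma~\ref{lem:round} to every edge with at least $2k^2$ active variables. Since $\Psi\ge0$, no such edge remains after $32k$ rounds. The total number of rounds is less than $64\sqrt{n/2}<46\sqrt n$.

At the end each edge has at most one active variable, so its support has at most two members. An edge with a one-member support is of Type 2, since a second cover of its base would lie in the support. If a remaining edge is not of Type 2, apply \eqref{eq:chain} with $X$ a second cover of its base. As supports are disjoint, this gives a Type 1 term and at most one edge, which has a one-member support. The upper bound follows.

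\subsection{A tree of set families}

For the lower bound we construct edges that must split in two each time a fixed number of variables, again called keys, is added to their base. The successive splittings form a tree with at least $2^D$ leaves. The following lemma arranges that few nodes of the current level are compatible with any one set of keys. Polynomially many labels then suffice to tell those nodes apart. The proof uses standard random coverings, and the labelling is a variant of the superimposed codes of Kautz and Singleton \cite{KS64}.

Let $D$ be a large integer, and put
\[
s=\lceil8D\ln D\rceil,\qquad r=2Ds.
\]
Let $P$ be a set of $r$ \emph{keys}, and let $J_1,\dots,J_D$ be disjoint sets of $22r^2$ \emph{labels} each.

\begin{lemma}\label{lem:tree}
For all sufficiently large $D$ there is a finite rooted tree with levels $0,\dots,D$ and the following data. Each node $\nu$ has a non-empty family $\Delta_\nu$ of subsets of $P$, stable under taking subsets. Each node at level $d\ge1$ carries a set of labels from $J_d$. Writing $N_d(Y)$ for the set of level-$d$ nodes $\nu$ with $Y\in\Delta_\nu$, we have:
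\begin{enumerate}
\item[T1.] If $\nu'$ is a child of $\nu$, then $\Delta_{\nu'}\subseteq\Delta_\nu$.
\item[T2.] Let $\nu\in N_{d-1}(Y)$, where $1\le d\le D$. If $|Y|<ds$, then $Y\cup p\in\Delta_\nu$ for some key $p\notin Y$. If $|Y|=ds$, then at least two children of $\nu$ lie in $N_d(Y)$.
\item[T3.] If $1\le d\le D$ and $|Y|\ge ds$, each node of $N_d(Y)$ carries a label that no other node of $N_d(Y)$ carries.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Each node at level $d$ will own some \emph{blocks}, which are subsets of $P$ of size $r-ds$, counted with multiplicity. The family $\Delta_\nu$ consists of all subsets of the blocks of $\nu$. The root owns the block $P$. For $d<D$ we maintain the following property, which is trivial for $d=0$:
\begin{quote}
$(*_d)$ Every set of $(d+1)s$ keys lies in at most $2r$ blocks of level $d$.
\end{quote}

Suppose level $d-1$ has been built. A uniformly random $(r-ds)$-subset of one of its blocks contains a given $t$-subset of that block, for $t\le r-ds$, with probability
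\[
\rho(t)=\prod_{i=0}^{t-1}\frac{r-ds-i}{r-ds+s-i}.
\]
Each factor is positive and at most $1-s/r$. Put $B=\lceil2r/\rho(ds)\rceil$. For every block $A$ of level $d-1$, create two children of its owner, and give each of them $B$ independent uniformly random $(r-ds)$-subsets of $A$ as blocks. Then T1 holds. So does the first part of T2, because $|A|\ge ds$.

By $(*_{d-1})$, a set of $ds$ keys lies in at most $2r$ blocks $A$. A given child created for such an $A$ has no block containing the set with probability $(1-\rho(ds))^B\le e^{-2r}$. So the second part of T2 fails with probability at most $2^r\cdot4re^{-2r}$.

Let $d<D$ and fix a set of $(d+1)s$ keys. We have
\[
\rho((d+1)s)\le\rho(ds)e^{-s^2/r}\le\rho(ds)D^{-4}.
\]
The number of new blocks containing the set is a sum of independent indicators. By $(*_{d-1})$ its mean satisfies
\[
\mu\le4r(2r+1)D^{-4}\le r/e
\]
for large $D$, since $r=O(D^2\log D)$. The number reaches $2r$ with probability at most $\mu^{2r}/(2r)!\le4^{-r}$. Hence $(*_d)$ fails with probability at most $2^{-r}$. The two failure probabilities sum to less than $1$, so level $d$ can be built.

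By $(*_{d-1})$ we have $|N_d(Y)|\le4r$ whenever $|Y|\ge ds$. Give each label of $J_d$ to each node of level $d$ independently with probability $1/(4r)$. A given label goes to a given node of $N_d(Y)$, and to no other node of that set, with probability at least $1/(4er)$. Thus T3 fails at level $d$ with probability at most
\[
2^r\cdot4r\exp\bigl(-22r^2/(4er)\bigr)\le2^r\cdot4re^{-2r}<1.
\]
A suitable labelling therefore exists at every level.
\end{IEEEproof}

\subsection{The dependence structure}

Put $J=J_1\cup\dots\cup J_D$ and
\[
\V=\{U\}\cup P\cup(J\times P).
\]
Then $|\V|=1+r+22Dr^3=O(D^7\log^3D)$. For $z\subseteq\V$ define
\begin{gather*}
Y(z)=z\cap P,\qquad Y_j(z)=\{p:(j,p)\in z\},\\
d(z)=\min\{D,\lfloor|Y(z)|/s\rfloor\}.
\end{gather*}
A node counts as its own ancestor and descendant. For a set $S$ of nodes, let $\Lambda(S)$ be the set of labels carried by ancestors of members of $S$.

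Declare $z$ closed if $Y_j(z)\subseteq Y(z)$ for all $j\in J$, and there is a set $S\subseteq N_{d(z)}(Y(z))$ such that:
\begin{enumerate}
\item[C1.] $U\in z$ if and only if $S=\emptyset$.
\item[C2.] For $1\le i\le d(z)$ and $j\in J_i$, we have $|Y_j(z)|<is$ if $j\in\Lambda(S)$, and $Y_j(z)=Y(z)$ otherwise.
\end{enumerate}
The two alternatives in C2 exclude each other. So $z$ determines $S$, by T3 if $d(z)\ge1$ and by C1 if $d(z)=0$. We denote this set by $S(z)$.

Let $z$ and $z'$ be closed, and let $S$ consist of the ancestors at level $d(z\cap z')$ of the nodes in $S(z)\cup S(z')$. By T1, $S\subseteq N_{d(z\cap z')}(Y(z\cap z'))$. A label of level at most $d(z\cap z')$ is in $\Lambda(S)$ exactly when it is in $\Lambda(S(z))\cup\Lambda(S(z'))$. Conditions C1 and C2 follow for $z\cap z'$, so this set is closed and
\begin{equation}\label{eq:meet}
S(z\cap z')=S.
\end{equation}
In particular we have \emph{monotonicity}: if $z\subseteq z'$, every node of $S(z')$ has an ancestor in $S(z)$.

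For $Y\subseteq P$, the set $\hat Y=\{U\}\cup Y\cup(J\times Y)$ is closed, with $S(\hat Y)=\emptyset$. Since $\hat P=\V$, our family is the family of closed sets of some $\Phi$. Also, $\hat Y$ contains every closed set whose keys lie in $Y$. Hence $Y(a\vee b)=Y(a)\cup Y(b)$ for closed $a,b$.

\begin{lemma}\label{lem:covers}
Let $c$ be closed and $Y=Y(c)$.
\begin{enumerate}
\item[(i)] Let $p\in P\setminus Y$ and $b=c\vee p$. Then $Y(b)=Y\cup p$, and $S(b)$ consists of all nodes of $N_{d(b)}(Y\cup p)$ with an ancestor in $S(c)$.
\item[(ii)] If this $b$ covers $c$, every node of $S(c)$ has a descendant in $S(b)$.
\item[(iii)] If $a$ covers $c$, $Y(a)=Y$ and $\nu\in S(c)\setminus S(a)$, then $S(a)=S(c)\setminus\nu$, and $a$ is determined by $c$ and $\nu$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
To \emph{complete} a set $X\subseteq\V$ at a set $S$ of nodes, add $\{j\}\times Y(X)$ for every label $j\notin\Lambda(S)$ of level at most $d(X)$, and add $U$ if $S=\emptyset$.

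(i) Let $S$ be the set of nodes of $N_{d(c\cup p)}(Y\cup p)$ with an ancestor in $S(c)$, and let $b'$ be the completion of $c\cup p$ at $S$. Take $j\in\Lambda(S)\cap J_i$. If $i\le d(c)$, then $j\in\Lambda(S(c))$ and so $|Y_j(c)|<is$. If $i>d(c)$, then $|Y_j(c)|\le|Y|<is$. Moreover, $S\ne\emptyset$ implies $U\notin c$. Thus $b'$ is closed and $S(b')=S$. Since $c\cup p\subseteq b\subseteq b'$, we get $Y(b)=Y\cup p$, and monotonicity gives $S\subseteq S(b)\subseteq S$.

(ii) The closed set $b\cap\hat Y$ contains $c$ and omits $p$, so it equals $c$. Apply \eqref{eq:meet}.

(iii) Let $a'$ be the completion of $c$ at $S(c)\setminus\nu$. It is closed with $S(a')=S(c)\setminus\nu$, so it strictly contains $c$. Since $S(a)\subseteq S(a')$, conditions C1 and C2 for $a$ give $a'\subseteq a$. Hence $a=a'$.
\end{IEEEproof}

\subsection{The lower bound}

For closed $z$ put
\[
\omega(z)=2^{D-d(z)}|S(z)|,
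\]
and let $M$ be the maximum of $\omega$. The empty set is closed, and $S(\emptyset)$ consists of the root, so $\omega(\emptyset)=2^D$. Define $h\in\HP$ on closed sets by
\begin{equation}\label{eq:cert}
h(z)=2^D-\omega(z)+M\bigl((r-|Y(z)|)^2-r^2\bigr).
\end{equation}
We show that $h$ is a certificate. Observe that a cover of $c$ containing a new key $p$ equals $c\vee p$.

\emph{Type 1 terms.} Let $a$ and $b$ be distinct covers of $c$. If both add a key, the two keys differ. The quadratic part of \eqref{eq:cert} then contributes $-2M$ to $I(a;b|c)$, and the rest contributes at most $\omega(c)+\omega(a\vee b)\le2M$.

Otherwise we may assume $Y(a)=Y(c)$. Then $Y(a\vee b)=Y(b)$, the quadratic part contributes nothing, and we need
\begin{equation}\label{eq:need}
\omega(c)-\omega(a)\le\omega(b)-\omega(a\vee b).
\end{equation}
As $S(a\vee b)\subseteq S(b)$, this holds when $S(a)=S(c)$. By Lemma~\ref{lem:covers}(iii), the remaining case is $S(a)=S(c)\setminus\nu$ with $\nu\in S(c)$. The left side of \eqref{eq:need} is then $2^{D-d(c)}$. By monotonicity, no descendant of $\nu$ lies in $S(a\vee b)$.

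If $d(b)=d(c)$, then $\nu\in S(b)$, by part (ii) of the lemma when $b$ adds a key and by part (iii) when it does not. This node contributes $2^{D-d(c)}$ to the right side of \eqref{eq:need}.

If $d(b)=d(c)+1$, then $|Y(b)|=d(b)s$. Part (ii) and T1 give $Y(b)\in\Delta_\nu$. By T2 and part (i), $S(b)$ contains two children of $\nu$, each contributing $2^{D-d(c)-1}$. This proves \eqref{eq:need}.

\emph{Type 2 terms.} Let $a$ be the only cover of $c$. If $a$ adds a key, then $h(a)-h(c)\le\omega(c)-M\le0$. Otherwise $h(a)-h(c)=\omega(c)-\omega(a)$. By Lemma~\ref{lem:covers}(iii), this exceeds $1$ only if $d(c)<D$ and some node $\nu$ lies in $S(c)\setminus S(a)$.

In that case T2 supplies a key $p\notin c$ with $Y(c)\cup p\in\Delta_\nu$. By T2 and part (i), $S(c\vee p)$ contains $\nu$ or a child of $\nu$. Monotonicity then gives $a\not\subseteq c\vee p$. This is impossible, because every closed set strictly containing $c$ contains its only cover.

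Thus $h$ is a certificate. The set $\{U\}$ is closed with $S(\{U\})=\emptyset$, so $h(U)=2^D$. By Lemma~\ref{lem:cert}, every derivation of $H(U)$ has length at least $2^D$.

Given a large $n$, take the largest $D$ for which $|\V|<n$. Then $D=\Omega((n/\log^3n)^{1/7})$. Bring the number of variables up to $n$ by adding variables $U'$ with $U\to U'$ and $U'\to U$. The lattice of closed sets is unchanged up to isomorphism, and $H(U)$ equals the elemental form $I(U;U')$. This completes the proof of Theorem~\ref{thm}.

\section{Applications and Future work}\label{sec:app}

The lower bounds apply to any prover that outputs a non-negative combination of the minimal set, however the combination is found. They also affect numerical computation, where each constraint is enforced only up to a tolerance.

\begin{corollary}
Let $\delta>0$ and let $\gamma$ be as in Theorem~\ref{thm}. For every sufficiently large $n$ there are $\Phi$, a variable $U$ and $h\in\HP$ such that every term of the minimal set is at least $-\delta$ at $h$, while
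\[
h(U)\le-\delta\,2^{\gamma(n/\log^3n)^{1/7}}.
\]
On the other hand, for every $\Phi$, if all edges and Type 1 terms are at least $-\delta$ at $h\in\HP$, then all terms are at least $-n^3\delta$ at $h$.
\end{corollary}

\begin{IEEEproof}
For the first statement, multiply the certificate \eqref{eq:cert} by $-\delta$. The second follows from Proposition~\ref{prop:edges}.
\end{IEEEproof}

Omitting Reductions 2 and 3 of \cite{TCG17} therefore guarantees short proofs of all basic inequalities and polynomial error growth, at the cost of a factor of at most three in the number of constraints. Our examples are asymptotic, and we do not claim that the effect is visible in small networks.

Two questions remain open. The first is the correct exponent: Theorem~\ref{thm} places $\log\log F(n)/\log n$ asymptotically between $1/7$ and $1/2$. The second concerns the number of dependencies. The structure of Section~\ref{sec:proof} comes from a random construction, and we have no polynomial bound on the size of its $\Phi$. When $|\Phi|$ is polynomial in $n$, Proposition~\ref{prop:few} excludes derivations of polynomial length in general, but we do not know whether quasi-polynomial length always suffices.

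\end{document}
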